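\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Limits of Price Conformity:\\ An Exponential Population Threshold for Effective Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Riane's effective trade model, goods exchange one for one. A preference for conforming to the prices of others was introduced to remove this rigidity, and the existence of equilibria with trade in the resulting economy was left open. We show that trade can require an exponentially large population. Take two goods, linear utilities and no preferences over trading partners. Half of the $n$ consumers value the first good at $R$ units of the second, and the others value it at $R+1$. At every positive intensity of conformity, all equilibria leave the endowments unchanged if $n\le 2^{R-19}$, whereas some equilibrium reallocates them if $n\ge 2^{R+5}$ and the price floor is low enough. An exponential lower bound holds for all two-good economies whose marginal utilities are within a fixed factor of $(R,1)$, even with transaction costs. Conversely, for any number of goods, smooth concave utilities, no transaction costs and a low enough floor, every sufficiently large replica of an economy with inefficient endowments has an equilibrium with trade. These equilibria rely on hierarchies of middlemen, although every buyer can meet every seller.
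\end{abstract}

\noindent\textbf{Keywords}: Effective trade -- Price conformity -- Terms of trade -- Middlemen -- Replica economies -- Generalized games.

\medskip
\noindent\textbf{JEL Classification}: C62 -- C72 -- D43 -- D51 -- D85

\section{Introduction}

In the theory of Arrow and Debreu \cite{AD}, the unit in which a good is measured has no economic significance. If one good is worth a hundred units of another, prices record the fact and exchange proceeds. When the traders set prices themselves, this property has to be proved.

The effective trade model of Riane \cite{Riane} makes the difficulty visible. Each consumer posts a normalized price vector, and a bilateral transaction takes place up to the smaller of the two proposals. In equilibrium, a seller puts all the weight of its price on a single good, so that goods exchange one for one in physical units. Riane therefore considers an \emph{augmented} model. Consumers bear a quadratic cost, of intensity $\kappa$, when their prices differ from those of the others, and they may also have preferences over their trading relationships. This modification is offered as the way to free the terms of trade \cite[Sections 6.1 and 8]{Riane}. The fixed point obtained there may, however, be autarky. Equilibria with trade are computed in a discrete example, and their existence in general is stated as an open question.

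Several earlier contributions bear on this question. Diamond \cite{Diamond} shows how prices climb when each seller can raise its own slightly without losing customers. Gabszewicz and Vial \cite{GV} show that a normalization can have real effects under imperfect competition. Voluntary trade at prices that do not clear markets is the subject of B\'enassy \cite{Benassy} and Dr\`eze \cite{Dreze}. In strategic market games, competitive outcomes can be obtained or approached with few traders, through price competition in Dubey \cite{Dubey} and through wash sales in Peck and Shell \cite{PS}. Intermediation on networks is studied by Blume, Easley, Kleinberg and Tardos \cite{BEKT}, by Kotowski and Leister \cite{KL}, who obtain layers of traders of unequal sizes, and by Manea \cite{Manea}, whose resale values vary geometrically from one layer to the next.

In these network models, middlemen connect agents who cannot trade directly. They have another function here. Under price conformity, each seller pulls the average price toward the good that it sells, with a force proportional to its \emph{physical} sales. A dear good is sold in small quantities, so its price can stay high only if each unit is sold many times. But a middleman can always give up resale and return to the average price. When marginal utilities are nearly the same for all, it stays in business only if its markup is roughly twice that of its suppliers, or more. Turnover must then grow geometrically along the chain, and a long chain needs an exponentially large population.

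We turn this mechanism into three results. We say that an equilibrium has \emph{net trade} if its allocation differs from the endowments.

The first is a lower bound for two goods. Suppose that all marginal utilities lie between $(R,1)$ and $\Lambda(R,1)$, and that the relational terms are non-increasing, as they are when they vanish or represent transaction costs. An equilibrium with net trade among $n$ consumers can then exist only if
\[
R\le \Lambda^7(18+8\ln n).
\]
The bound is uniform in $\kappa>0$, in the endowments, in the price floor and in the network. Theorem \ref{th:lower} gives a more precise form.

The second is an existence theorem for any number of goods, with smooth concave utilities and non-decreasing relational terms, zero included. If autarky is inefficient and the price floor is low enough, all large replicas have equilibria with net trade. With separable utilities such as CES, interior Walrasian equilibria in which all goods are traded are approached for almost all consumers (Theorem \ref{th:replica} and Corollary \ref{cor:exist}).

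The third shows that the two arguments meet. For a linear economy with marginal rates of substitution $R$ and $R+1$, no relational term and a low floor, the smallest population that sustains net trade is $2^R$ up to a constant factor (Theorem \ref{th:sharp}). To our knowledge, no such bound and no general existence result with trade was previously available for the augmented model.

The paper has three parts.
\begin{enumerate}
\item Sections \ref{sec:model} and \ref{sec:lower} recall the model and prove the lower bound.
\item Section \ref{sec:upper} constructs equilibria from hierarchies of middlemen.
\item Section \ref{sec:example} determines the threshold in the linear example.
\end{enumerate}

\section{The consumer problem under price conformity}\label{sec:model}

There are $n\ge2$ consumers and $L\ge2$ divisible goods. Consumer $i$ has an endowment $w^i\in\R^L_{++}$ and a continuous utility $u^i:\R^L_+\to\R$. It posts a price vector in
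\[
P_\pi=\Big\{p\in\R^L \ \Big|\ \sum_k p_k=1,\ p_k\ge\pi \text{ for all }k\Big\},\qquad 0<\pi<1/L .
\]
Bilateral proposals coincide in equilibrium \cite[Remark 2.1]{Riane}. We can therefore work with matched trades $q=(q_{ij})_{i\ne j}$, where $q_{ij}\in\R^L_+$ is sold by $i$ to $j$. The plan of consumer $i$ is $X^i=(q_{ij},q_{ji})_{j\ne i}$. Its sales, final holding and budget surplus are
\[
S^i=\sum_{j\ne i}q_{ij},\qquad x^i=w^i+\sum_{j\ne i}q_{ji}-S^i,\qquad D^i=p^i\cdot S^i-\sum_{j\ne i}p^j\cdot q_{ji}.
\]
Its payoff is that of \cite[equations (64)--(65)]{Riane}:
\begin{equation}\label{eq:payoff}
u^i(x^i)+\vartheta^i(X^i)+\varrho^i,\qquad \varrho^i=-\frac\kappa2\sum_{j\ne i}\|p^j-p^i\|^2,\qquad \kappa>0 .
\end{equation}
We call $\vartheta^i$ the relational term, and write $K=\kappa(n-1)$. As suggested in \cite{Riane}, no bilateral flow may exceed the aggregate endowment of the good. Consumption sets are taken large enough for non-negativity to be their only relevant constraint.

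\begin{definition}[\textbf{Transaction equilibrium}]
A \emph{deviation} of consumer $i$ consists of a price in $P_\pi$ and a plan $0\le X'\le X^i$ that leave it a non-negative holding and a non-negative surplus, the other prices being fixed. A profile $(p,q)$ is a \emph{transaction equilibrium} if $x^i\ge0$ and $D^i\ge0$ for all $i$, and no consumer has a deviation that increases \eqref{eq:payoff}. It has \emph{net trade} if $x^i\neq w^i$ for some $i$.
\end{definition}

Since $\sum_iD^i=0$, every surplus is zero in equilibrium. Asking for net trade excludes exchanges that merely return goods to their owners.

\begin{remark}[\textbf{Relational terms and networks}]\label{rem:monotone}
A deviation can only reduce trades. An equilibrium for non-increasing $\vartheta^i$ is thus an equilibrium for $\vartheta^i=0$, and an equilibrium for $\vartheta^i=0$ is an equilibrium for all non-decreasing $\vartheta^i$. The first class contains the strictly concave terms $-\beta\|X^i\|^2$. The second contains the square-root term of \cite[Section 7.1]{Riane}. For the same reason, an equilibrium under the link capacities of \cite[Section 6]{Riane} remains an equilibrium when they are removed, so our lower bounds hold on every network.
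\end{remark}

\section{A logarithmic bound on the terms of trade}\label{sec:lower}

In this section $L=2$, and we make two assumptions.
\begin{enumerate}
\item[\emph{a}] \textbf{Comparable marginal utilities:} there are $\Lambda\ge1$ and $R\ge2\Lambda$ such that, with $\alpha=(R,1)$,
\[
\alpha_k\eta\le u^i(x+\eta e_k)-u^i(x)\le\Lambda\alpha_k\eta\qquad\text{for all } i,\ k,\ x\in\R^2_+,\ \eta\ge0 .
\]
\item[\emph{b}] \textbf{No taste for turnover:} every $\vartheta^i$ is non-increasing in each flow.
\end{enumerate}
Neither concavity nor differentiability is needed. Assumption \emph{a} is cardinal, like the payoff \eqref{eq:payoff} itself. We set
\[
\Gamma=\frac{\Lambda^3}{1-\Lambda/R},\qquad \tau=1-\frac1{2\Gamma},\qquad \lambda_-=\frac R\Lambda,\qquad \lambda_+=\Gamma\lambda_-,
\]
and write $p^i=(1-y_i,y_i)$. The \emph{graph of good $k$} has an edge $i\to j$ whenever $q_{ij,k}>0$.

\subsection{Resale and prices}

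\begin{proposition}[\textbf{Removal of circular trades}]\label{pr:acyclic}
Under \emph{a} and \emph{b}, the allocation of any transaction equilibrium is also that of an equilibrium for $\vartheta^i=0$, with the same prices and no larger flows, in which:
\begin{enumerate}
\item if $i$ buys good $k$ from $j$ and also sells good $k$, then $p^j_k\le p^i_k$;
\item the graph of each good is acyclic.
\end{enumerate}
\end{proposition}

\begin{proof}
By Remark \ref{rem:monotone} we may take $\vartheta^i=0$. If part 1 failed, $i$ could cancel a small quantity $\eta$ of the purchase and $\eta p^j_k/p^i_k>\eta$ of its sales. Its surplus would be unchanged and its holding larger, a contradiction.

By part 1, the price of good $k$ is constant along any directed cycle of its graph. Subtracting the smallest flow of the cycle from all its edges changes no holding and no surplus, and it shrinks the sets of deviations. The result is an equilibrium with fewer edges. We repeat until no cycle remains.
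\end{proof}

Until the end of the proof of Theorem \ref{th:lower}, we fix such an equilibrium and suppose that it has net trade. Some good is then traded, and by acyclicity some consumer buys it without selling it. That consumer must pay with the other good, so both goods are traded. Moreover,
\begin{equation}\label{eq:IR}
u^i(x^i)\ge u^i(w^i)\qquad\text{for all }i,
\end{equation}
since a consumer can cancel all its trades and keep its price.

Let $m_i$ be the average of the $y_j$ over $j\ne i$, and $\bar y$ the average over all consumers. The \emph{markup} of $i$ on good 1 is
\begin{equation}\label{eq:markup}
d_i=m_i-y_i=\frac n{n-1}(\bar y-y_i),\qquad\text{so that}\qquad\sum_id_i=0 .
\end{equation}
Replacing $y_i$ by $y_i+h$ changes $\varrho^i$ by $2Kd_ih-Kh^2$.

\begin{proposition}[\textbf{Range of the prices}]\label{pr:range}
Every consumer has $y_i<\Lambda/R$, and every seller of good 2 has $y_i\ge(1-\Lambda/R)/(\Lambda R)$. Consequently:
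\begin{enumerate}
\item at any own price with $y\le\Lambda/R$, cancelling sales of total value $v$ raises $u^i$ by at least $\lambda_-v$;
\item cancelling purchases of total value $v$, while keeping a non-negative holding, lowers $u^i$ by at most $\lambda_+v$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $i$ sell good 2. Follow the graph of good 2 forward to an edge $l\to j$ such that $j$ does not sell good 2. Then $y_i\le y_l$, and $j$ sells good 1. Consumer $j$ can cancel a small quantity $\eta$ of this purchase and $\eta y_l/(1-y_j)$ of its sales. As this is not profitable, $Ry_l/(1-y_j)\le\Lambda$, whence $y_i<\Lambda/R$.

Next, let $y_i$ be maximal among all consumers, and suppose that $y_i\ge\Lambda/R$. Then $i$ does not sell good 2, and $y_i>m_i$ because somebody else does. Moving to $m_i$ raises $\varrho^i$ and does not lower its revenue, a contradiction.

Finally, let $i$ sell good 2, and follow the graph backward to a seller $l$ that does not buy good 2. Then $y_l\le y_i$. By \eqref{eq:IR}, $x^l_1>w^l_1$, so $l$ buys good 1 from some $j$. It can cancel a small quantity $\eta$ of this purchase and $\eta(1-y_j)/y_l$ of its sales of good 2. Hence $(1-y_j)/y_l\le\Lambda R$, which gives the lower bound.

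These bounds give $\alpha_k/p_k\ge\lambda_-$ for $p=(1-y,y)$ with $y\le \Lambda/R$, and $\Lambda\alpha_k/p^j_k\le\lambda_+$ whenever $j$ sells good $k$. Parts 1 and 2 follow from \emph{a}.
\end{proof}

\subsection{The markup of a middleman}

Write $T_i=S^i_1$ and $Z_i=S^i_2$. Let $s_i=(w^i_1-x^i_1)^+$ and $b_i=(x^i_1-w^i_1)^+$ be the net sale and the net purchase of good 1. By Theorem \ref{th:flow} in the appendix, the flow of good 1 is a sum of weighted paths, with total weight $s_i$ starting at $i$ and $b_i$ ending at $i$. The \emph{sellers} of a path are its vertices other than the last. Let $t_{ji}$ be the weight of the paths that use the edge $j\to i$ and continue beyond $i$. This is the quantity that $i$ buys from $j$ for resale, and
\[
T_i=s_i+\sum_jt_{ji},\qquad b_i=\sum_j(q_{ji,1}-t_{ji}).
\]
By Proposition \ref{pr:acyclic}, $t_{ji}>0$ implies $y_j\ge y_i$, that is, $d_j\le d_i$. We put $d^\star=\max_id_i$.

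\begin{proposition}[\textbf{Geometric growth of markups}]\label{pr:markup}
Every consumer satisfies
\begin{equation}\label{eq:force}
2Kd_i\le\lambda_+T_i-\lambda_-Z_i .
\end{equation}
If $d_i>0$, then
\begin{equation}\label{eq:exit}
Kd_i\le\lambda_+(G_i-Z_i),\qquad\text{where}\quad G_i=T_i-\sum_jt_{ji}\,\frac{d_j^+}{d_i}.
\end{equation}
If $0<d_i<d^\star$, then
\begin{equation}\label{eq:growth}
\sum_jt_{ji}\,d_j^+\le\tau\,T_i\,d_i .
\end{equation}
\end{proposition}

\begin{proof}
Take $h>0$ with $y_i+h\le\Lambda/R$. This price is admissible, since $\Lambda/R\le1/2$. Let $i$ move to $y_i+h$ and give up the resales that would now make a loss: for each $j$ with $y_j-y_i<h$, it cancels $t_{ji}$ units of its purchases of good 1 from $j$, and as many units of its sales of good 1. Its holding is unchanged, and its surplus becomes $h\,(Z_i-g_i(h))$, where
\[
g_i(h)=s_i+\sum_jt_{ji}\min\Big\{\frac{y_j-y_i}h,\,1\Big\}\le T_i .
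\]

If this surplus is non-negative, $i$ cancels further sales of that value. This is possible because a surplus never exceeds the revenue. By Proposition \ref{pr:range}, $u^i$ rises by at least $\lambda_-h(Z_i-g_i(h))$.

If the surplus is negative, consider cancelling in addition the quantities $q_{ji,1}-t_{ji}$ for all $j$, and purchases of good 2 amounting to $(x^i_2-w^i_2)^+$. The holding would become the componentwise minimum of $x^i$ and $w^i$, which is non-negative. Every unit still bought would be resold at no less than its cost, so the surplus would be non-negative. A suitable fraction of these additional cancellations therefore brings the surplus exactly to zero. By Proposition \ref{pr:range}, it lowers $u^i$ by at most $\lambda_+h(g_i(h)-Z_i)$.

Let $\varphi(c)=\max\{\lambda_-c,\lambda_+c\}$, an increasing function of $c\in\R$. The deviation is not profitable, so in both cases
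\begin{equation}\label{eq:master}
2Kd_i-Kh\le\varphi\big(g_i(h)-Z_i\big).
\end{equation}
The right-hand side is at most $\varphi(T_i-Z_i)\le\lambda_+T_i-\lambda_-Z_i$. Letting $h\to0$ gives \eqref{eq:force}.

If $d_i>0$, we may take $h=d_i$, because $m_i<\Lambda/R$. When $t_{ji}>0$, \eqref{eq:markup} gives $0\le y_j-y_i\le d_i-d_j$, so $\min\{(y_j-y_i)/d_i,1\}\le1-d_j^+/d_i$. Hence $g_i(d_i)\le G_i$, and \eqref{eq:master} gives $0<Kd_i\le\varphi(G_i-Z_i)$. This proves \eqref{eq:exit}, and shows that $T_i\ge G_i>Z_i$.

If moreover $d_i<d^\star$, then $y_i>\pi$. Consumer $i$ can lower $y_i$ by a small $h$, obtain the surplus $h(T_i-Z_i)$, and cancel sales of that value. Letting $h\to0$ and using \eqref{eq:exit}, we get
\[
\lambda_-(T_i-Z_i)\le2Kd_i\le2\lambda_+(G_i-Z_i).
\]
As $2\Gamma\ge1$, it follows that $T_i\le2\Gamma G_i$, which is \eqref{eq:growth}.
\end{proof}

When $\Lambda$ is close to one and $R$ is large, $\tau$ is close to $1/2$. Inequality \eqref{eq:growth} then expresses the doubling of markups described in the introduction.

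\subsection{Counting the consumers}

\begin{theorem}[\textbf{Population needed for trade}]\label{th:lower}
Let $L=2$ and assume \emph{a} and \emph{b}. If, for some $\kappa>0$ and some floor $\pi$, there is a transaction equilibrium with net trade, then
\begin{equation}\label{eq:main}
\frac R\Lambda-2\ \le\ \Gamma\left(4+\frac{1+\ln n}{\ln(1/\tau)}\right).
\end{equation}
In particular, $R\le\Lambda^7(18+8\ln n)$. Moreover, the graph of good 1 contains a simple directed path with at least $R/(\Lambda\Gamma)$ edges.
\end{theorem}

\begin{proof}
Some consumer buys good 1 without selling it. It has $T_i=0<Z_i$, hence $d_i<0$ by \eqref{eq:force}. Therefore $d^\star>0$. Define
\[
J=\{i\mid d_i>d^\star/n\},\qquad J^\star=\{i\mid d_i=d^\star\}\subseteq J,\qquad J_0=\{i\mid T_i=0\}.
\]
By \eqref{eq:force}, $J$ and $J_0$ are disjoint. Let $V>0$ be the total weight of the paths that have a seller in $J$. Markups do not decrease from one seller of a path to the next. On such a path, the sellers in $J$ therefore form a final segment of the sellers, and the last vertex lies in $J\cup J_0$.

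\emph{Step 1: the highest and the lowest markups.} For $i\in J^\star$ we have $G_i\le s_i+\sum_{j\notin J^\star}t_{ji}$, which is the weight of the paths whose first seller in $J^\star$ is $i$. Thus $\sum_{J^\star}G_i\le V$, and \eqref{eq:exit} gives
\begin{equation}\label{eq:top}
\sum_{i\in J^\star}(2Kd_i+\lambda_-Z_i)\le2\lambda_+V .
\end{equation}
A member of $J^\star$ has $T_i\le V$, so $2Kd^\star\le\lambda_+V$ by \eqref{eq:force}. Hence
\begin{equation}\label{eq:bottom}
\sum_{i\notin J\cup J_0}2Kd_i\le n\cdot\frac{2Kd^\star}n\le\lambda_+V .
\end{equation}

\emph{Step 2: the intermediate markups.} Let $d_0=\tau d^\star/n$. Define $\psi(d)=d/d_0$ on $[0,d_0]$ and $\psi(d)=1+\ln(d/d_0)$ for $d\ge d_0$. This function is increasing and concave, and $\psi(0)=0$. For $i\in J$, put
\[
\Delta_i=T_i\psi(d_i)-\sum_jt_{ji}\psi(d_j^+)=s_i\psi(d_i)+\sum_jt_{ji}\big(\psi(d_i)-\psi(d_j^+)\big)\ge0 .
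\]
The last expression telescopes along each path, so
\[
\sum_{i\in J}\Delta_i\le V\psi(d^\star)=V\big(1+\ln n+\ln(1/\tau)\big).
\]
For $i\in J\setminus J^\star$, apply Jensen's inequality with weight $s_i/T_i$ at $0$ and weights $t_{ji}/T_i$ at $d_j^+$. Using \eqref{eq:growth} and $\tau d_i>d_0$, we obtain
\[
\sum_jt_{ji}\psi(d_j^+)\le T_i\psi(\tau d_i)=T_i\big(\psi(d_i)-\ln(1/\tau)\big).
\]
Thus $\Delta_i\ge T_i\ln(1/\tau)$. Together with \eqref{eq:force}, and with $T_i=0$ on $J_0$, this yields
\begin{equation}\label{eq:middle}
\sum_{i\in(J\setminus J^\star)\cup J_0}(2Kd_i+\lambda_-Z_i)\le\lambda_+V\left(1+\frac{1+\ln n}{\ln(1/\tau)}\right).
\end{equation}
We add \eqref{eq:top}, \eqref{eq:bottom} and \eqref{eq:middle}. Since $\sum_id_i=0$,
\begin{equation}\label{eq:Zupper}
\sum_{i\in J\cup J_0}Z_i\le\Gamma V\left(4+\frac{1+\ln n}{\ln(1/\tau)}\right).
\end{equation}

\emph{Step 3: paying for good 1.} If $b_i>0$, then $s_i=0$, and the budget constraint gives $y_iZ_i\ge\sum_j(1-y_j)q_{ji,1}-(1-y_i)\sum_jt_{ji}$. By Proposition \ref{pr:range},
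\[
\frac\Lambda R\,Z_i\ \ge\ \Big(1-\frac\Lambda R\Big)b_i-\sum_jt_{ji}(y_j-y_i).
\]
This also holds when $b_i=0$, since the right-hand side is then non-positive. Sum over $J\cup J_0$. The $b_i$ add up to at least $V$. The resale terms vanish on $J_0$, and on $J$ they telescope along the paths to at most $V\Lambda/R$. Hence $\sum_{J\cup J_0}Z_i\ge(R/\Lambda-2)V$, and comparison with \eqref{eq:Zupper} proves \eqref{eq:main}. The simplified bound follows from $\Gamma\le2\Lambda^3$ and $\ln(1/\tau)\ge1/(2\Gamma)$.

\emph{Step 4: the length of the chains.} By \eqref{eq:IR} and \emph{a}, we have $(x^i_2-w^i_2)^+\ge Rs_i/\Lambda$. Summing this inequality, and summing \eqref{eq:force}, gives
\[
\frac R\Lambda\sum_is_i\le\sum_iZ_i\le\Gamma\sum_iT_i .
\]
The ratio $\sum_iT_i/\sum_is_i$ is the weighted average number of edges of a path. Some path therefore has at least $R/(\Lambda\Gamma)$ edges. It also belongs to the graph before the removal of cycles.
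\end{proof}

The conclusion persists approximately for small relational terms of any shape.

\begin{corollary}[\textbf{Weak relational preferences}]\label{cor:weak}
Fix $\kappa$, $\pi$ and a two-good economy that satisfies \emph{a} and violates \eqref{eq:main}. For every $\varepsilon>0$ there is $\beta>0$ such that, if $|\vartheta^i|\le\beta$ on the admissible plans for all $i$, then every transaction equilibrium satisfies $\|x-w\|<\varepsilon$.
\end{corollary}

\begin{proof}
Otherwise, by compactness, there are equilibria for $\beta\to0$ that converge to a feasible profile $(p,q)$ with $\|x-w\|\ge\varepsilon$. By Theorem \ref{th:lower}, some consumer has a strictly profitable deviation $(p',X')$ from $(p,q)$ when $\vartheta^i=0$. Multiply $X'$ by a factor slightly below one, which makes the holding strictly positive. Then reduce its purchases by a further small proportion, so that either there are none or the surplus is strictly positive. This deviation remains strictly profitable. Far enough along the sequence it is also feasible and profitable, a contradiction.
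\end{proof}

\section{Hierarchies of middlemen}\label{sec:upper}

We now allow any number of goods, and replace \emph{a} and \emph{b} by the following assumptions.
\begin{enumerate}
\item[\emph{c}] \textbf{Smooth concave utilities:} every $u^i$ is concave on $\R^L_+$, and is twice continuously differentiable with positive partial derivatives on $\R^L_{++}$.
\item[\emph{d}] \textbf{No transaction costs:} every $\vartheta^i$ is non-decreasing in each flow.
\end{enumerate}
By Remark \ref{rem:monotone}, it suffices to treat $\vartheta^i=0$. Let $\mathbf 1=(1,\dots,1)$, let $\Pi$ be the orthogonal projection of $\R^L$ onto $\mathbf 1^\perp$, and put
\[
\chi_n=\frac{n-2}{2(n-1)}=\frac12-\frac1{2(n-1)} .
\]

\subsection{From trading cells to equilibria}

We first describe trade at a common price, and then perturb that price to create the markups.

\begin{definition}[\textbf{Trading cell}]\label{def:cell}
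A \emph{trading cell} consists of a set $I$ of at least three consumers, divided into ordinary consumers and middlemen, a price $\bar p\in P_\pi$ with all $\bar p_k>\pi$, matched trades $q^0$ within $I$, and numbers $\lambda^i>0$. With $f^i=\lambda^i\,\Pi S^i$, we require the following at $q^0$.
\begin{enumerate}
\item[(i)] All holdings are strictly positive, and all budgets balance at the common price $\bar p$.
\item[(ii)] An ordinary consumer has $\partial_ku^i(x^i)>\lambda^i\bar p_k$ for each good that it buys, and $\partial_ku^i(x^i)<\lambda^i\bar p_k$ for each good that it sells.
\item[(iii)] A middleman buys and resells a positive quantity of a single good $k$, and trades nothing else. It has $\lambda^i=\partial_ku^i(w^i)/\bar p_k$, and $f^j_k<\chi_{|I|}f^i_k$ for each of its suppliers $j$.
\item[(iv)] $\sum_{i\in I}f^i=0$.
\item[(v)] For each good $k$, with at most one exception, some ordinary consumer sells good $k$ to another one directly, and is also joined to it in the graph of good $k$ by a path through one or more middlemen only.
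\end{enumerate}
\end{definition}

\begin{proposition}[\textbf{Equilibria near a cell}]\label{pr:lift}
Assume \emph{c} and \emph{d}, and fix a trading cell and $\varepsilon>0$. There is $C$ with the following property. If an economy of $n$ consumers contains one or more disjoint copies of $I$, and $\kappa n\ge C$, then it has a transaction equilibrium in which all prices are within $\varepsilon$ of $\bar p$, the trades of each copy are within $\varepsilon$ of $q^0$, and nobody else trades. Here we assume that flows within $\varepsilon$ of $q^0$ do not exceed the aggregate endowments.
\end{proposition}

\begin{proof}
\emph{Step 1: prices and quantities.} For each middleman $i$, dealing in good $k$, fix $c_i$ such that $f^j_k<c_i<\chi_{|I|}f^i_k$ for all its suppliers $j$. Let $q$ range over a neighbourhood of $q^0$ among the trades with the same support, and let $\delta$ be near $0$. Keep $\lambda^i$ constant for ordinary consumers, and for a middleman put
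\[
\lambda^i(q,\delta)=\frac{\partial_ku^i(x^i(q))}{\bar p_k+\delta c_i}.
\]
For all $i\in I$, define
\begin{equation}\label{eq:prices}
f^i(q,\delta)=\lambda^i(q,\delta)\,\Pi S^i(q),\qquad p^i=\bar p+\delta f^i(q,\delta).
\end{equation}
Let $W\subset\R^I$ be the space of vectors that sum to zero on each connected component of the undirected trade graph. Payments cancel within each component, so
\[
\Phi(q,\delta)=\Big((D^i)_{i\in I},\ \sum_{i\in I}f^i(q,\delta)\Big)
\]
is a $C^1$ map into $W\times\mathbf 1^\perp$. By (i) and (iv), $\Phi(q^0,0)=0$.

The derivative of $\Phi$ in $q$ at $(q^0,0)$ is onto. Indeed, varying one flow transfers surplus between its two endpoints, and these transfers span $W$. Next, take a good $k$ as in (v), and move flow from the direct edge to the path through the middlemen. This changes no holding, no surplus, no $\lambda^i$ and no total sale of an ordinary consumer. It increases the sales of the middlemen on the path, and so changes $\sum_i f^i$ by a positive multiple of $\Pi e_k$. Any $L-1$ of the vectors $\Pi e_k$ span $\mathbf 1^\perp$.

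By Theorem \ref{th:ift}, for small $\delta$ there is $q(\delta)\to q^0$ with $\Phi(q(\delta),\delta)=0$. Take $\delta=1/(\kappa n)$. Give each copy of $I$ the trades $q(\delta)$ and the prices \eqref{eq:prices}, and let the other consumers post $\bar p$. For small $\delta$, the prices lie in $P_\pi$ and the holdings are positive. All budgets balance, and the average price of the economy is exactly $\bar p$.

\emph{Step 2: a bound on all deviations.} A consumer outside the cells cannot trade and posts the average price of the others, so it is optimizing. Let $i$ belong to a cell, and write $g=\nabla u^i(x^i)$. From now on, $\lambda=\lambda^i$ and the $f^j$ are evaluated at $(q(\delta),\delta)$. A deviation changes the price by $h\in\mathbf 1^\perp$, cancels sales $0\le\sigma\le S^i$, and cancels purchases $0\le\xi_j\le q_{ji}$. By concavity, $u^i$ increases by at most $g\cdot(\sigma-\sum_j\xi_j)$. The change in $\varrho^i$ is
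\[
-\kappa n\,(p^i-\bar p)\cdot h-\frac K2\|h\|^2=-\lambda\,S^i\cdot h-\frac K2\|h\|^2 .
\]
The new surplus is $h\cdot S^i-h\cdot\sigma-p^i\cdot\sigma+\sum_jp^j\cdot\xi_j$, and it is non-negative. Add $\lambda$ times this surplus to the two previous expressions, and maximize over $h\in\mathbf 1^\perp$. The gain from the deviation is at most
\begin{equation}\label{eq:gain}
(g-\lambda p^i)\cdot\sigma-\sum_j(g-\lambda p^j)\cdot\xi_j+\frac{\lambda^2}{2K}\|\Pi\sigma\|^2 .
\end{equation}
Note that $1/K=\delta n/(n-1)\le2\delta$.

\emph{Step 3: no deviation is profitable.} Let $i$ be ordinary. By (ii), there is $\gamma>0$ such that, for all small $\delta$, the first two terms of \eqref{eq:gain} add up to at most $-\gamma(\|\sigma\|_1+\sum_j\|\xi_j\|_1)$. The last term is at most $\delta\lambda^2\|S^i\|_\infty\|\sigma\|_1$. The gain is thus non-positive for small $\delta$.

Let $i$ be a middleman in good $k$. Then $g_k=\lambda(\bar p_k+\delta c_i)$ and
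\[
\lambda\|\Pi\sigma\|^2=\lambda\Big(1-\frac1L\Big)\sigma_k^2\le f^i_k\,\sigma_k .
\]
Since $1-\frac{n}{2(n-1)}=\chi_n$, expression \eqref{eq:gain} is at most
\[
\lambda\delta\Big[\big(c_i-\chi_nf^i_k\big)\sigma_k-\sum_j\big(c_i-f^j_k\big)\xi_{j,k}\Big].
\]
This is non-positive, because $\chi_n\ge\chi_{|I|}$ and the strict inequalities defining $c_i$ persist for small $\delta$. All the restrictions on $\delta$ depend only on the cell and on $\varepsilon$.
\end{proof}

\begin{remark}[\textbf{Small transaction costs}]
The inequalities in Step 3 show that each deviation loses at least a positive multiple of the volume that it cancels. Each equilibrium constructed here therefore survives any relational terms with a sufficiently small Lipschitz constant, such as $-\beta\|X^i\|^2$ with $\beta$ small. The admissible constant depends on the equilibrium.
\end{remark}

\subsection{Replica economies}

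Our cells are built from \emph{pyramids}. A pyramid of height $H$ and volume $v$ for good $k$ has $2^\ell-1$ middlemen in layer $\ell$, for $\ell=1,\dots,H$. All have the same utility and endowment, hence the same multiplier $\mu$. Layer $H$ buys $v$ units from ordinary sellers, layer $\ell+1$ sells them to layer $\ell$, and layer 1 sells them to ordinary buyers. The members of a layer handle equal shares.

The pyramid contributes $\mu Hv\,e_k$ to $\sum_i\lambda^iS^i$. A cell containing it has $|I|>2^H$. For $i$ in layer $\ell<H$ and $j$ in layer $\ell+1$, we therefore have
\begin{equation}\label{eq:layers}
\frac{f^j_k}{f^i_k}=\frac{2^\ell-1}{2^{\ell+1}-1}=\frac12-\frac1{2(2^{\ell+1}-1)}<\chi_{|I|}.
\end{equation}
The inequality in (iii) thus needs to be checked only in layer $H$.

The following is a strict version of the voluntary trade condition of fixed-price theory \cite{Benassy,Dreze}.

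\begin{definition}[\textbf{Rationed plan}]
A \emph{rationed plan} is a price $\bar p\in P_\pi$ with all $\bar p_k>\pi$, together with net trades $z^i\in\R^L$, such that:
\begin{enumerate}
\item $\sum_iz^i=0$, and $\bar p\cdot z^i=0$ and $w^i+z^i\in\R^L_{++}$ for all $i$;
\item for every good $k$, some $z^i_k$ is non-zero;
\item for each $i$ there is $\lambda^i>0$ with $z^i_k\big(\partial_ku^i(w^i+z^i)-\lambda^i\bar p_k\big)>0$ whenever $z^i_k\ne0$.
\end{enumerate}
\end{definition}

As in \cite{DS}, the $N$-replica of an economy contains $N$ copies of each consumer.

\begin{theorem}[\textbf{Trade in large economies}]\label{th:replica}
Assume \emph{c}, let $(\bar p,z)$ be a rationed plan, and fix $\kappa>0$ and $\varepsilon>0$. For all large $N$, the $N$-replica, with any relational terms satisfying \emph{d}, has a transaction equilibrium with net trade in which:
\begin{enumerate}
\item all prices are within $\varepsilon$ of $\bar p$;
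\item for each $i$, at least $(1-\varepsilon)N$ copies of $i$ hold a bundle within $\varepsilon$ of $w^i+z^i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V_k=\sum_i(-z^i_k)^+>0$ and $F_k=\sum_i\lambda^i(-z^i_k)^+$, and fix $F>\max_kF_k$. The middlemen will be copies of consumer 1, with multipliers $\mu_k=\partial_ku^1(w^1)/\bar p_k$. Choose $H$ so large that
\[
v_k=\frac{F-F_k}{H\mu_k}<V_k\qquad\text{for all }k .
\]
Take $r$ ordinary copies of each consumer $i$, each selling $(-z^i)^+$ and buying $(z^i)^+$. For each good $k$, add a pyramid of height $H$ and volume $rv_k$. Every ordinary seller of good $k$ sends the fraction $v_k/V_k$ of its sales to the pyramid, and the rest directly to the buyers. Deliveries are divided among the buyers in proportion to their purchases.

Conditions (i), (ii) and (v) hold by construction. Condition (iv) holds because $\sum_i\lambda^iS^i_k=r(F_k+H\mu_kv_k)=rF$ for every $k$. In layer $H$, the number $f^i_k$ is positive and proportional to $r$, while the $f^j_k$ of the suppliers do not depend on $r$, and $\chi_{|I|}\ge1/4$. With \eqref{eq:layers}, this gives (iii) for large $r$.

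The number $M$ of middlemen does not depend on $r$. Fix $r$ so large that (iii) holds and $r/(r+M)>1-\varepsilon$. The $N$-replica contains $\lfloor N/(r+M)\rfloor$ disjoint copies of the cell. For large $N$, they include at least $(1-\varepsilon)N$ ordinary copies of each consumer. Since $\kappa n$ and the aggregate endowments tend to infinity with $N$, Proposition \ref{pr:lift} applies with any fixed tolerance. A small enough tolerance gives the result.
\end{proof}

\begin{corollary}[\textbf{Existence and Walrasian approximation}]\label{cor:exist}
Assume \emph{c} and \emph{d}.
\begin{enumerate}
\item If the endowments are not Pareto optimal, there is $\pi_0>0$ such that, for every $\pi<\pi_0$ and $\kappa>0$, all sufficiently large replicas have a transaction equilibrium with net trade.
\item Suppose that $u^i(x)=U^i\big(\sum_k\phi^i_k(x_k)\big)$ on $\R^L_{++}$, with $(U^i)'>0$ and each $(\phi^i_k)'$ positive and strictly decreasing. Let $(\bar p,x^\star)$ be a Walrasian equilibrium with strictly positive bundles, normalized prices $\bar p_k>\pi$, and every good traded. Then the conclusion of Theorem \ref{th:replica} holds with $z=x^\star-w$.
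\end{enumerate}
\end{corollary}

\begin{proof}
1. If all the gradients $\nabla u^i(w^i)$ were proportional, concavity would make the endowments Pareto optimal. So two consumers $i$ and $j$ have non-proportional gradients $g$ and $g'$. Choose $c>0$ such that $g-cg'$ has entries of both signs and no zero entry. Define the normalized price $\bar p$ and the multipliers by
\[
\lambda^i\bar p=c\lambda^j\bar p=\tfrac12(g+cg').
\]
Take $z^i=-z^j$ small and orthogonal to $\bar p$, with the signs of $g-cg'$, and let the other net trades be zero. By continuity of the gradients, this is a rationed plan whenever $\pi<\pi_0=\min_k\bar p_k$.

2. The first-order conditions give $(\phi^i_k)'(x^{\star i}_k)=\nu^i\bar p_k$ with $\nu^i>0$. At $w^i+(1-\eta)(x^{\star i}-w^i)$, with $0<\eta<1$, this derivative is strictly larger for goods bought and strictly smaller for goods sold. Hence $(\bar p,(1-\eta)(x^\star-w))$ is a rationed plan. Apply Theorem \ref{th:replica} with tolerance $\varepsilon/2$ and $\eta$ small.
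\end{proof}

\begin{remark}[\textbf{A strong taste for turnover}]\label{rem:wash}
Some restriction on $\vartheta^i$ is needed in Section \ref{sec:lower}. If consumers enjoy trading enough, wash sales in the spirit of \cite{PS} can replace the pyramid. Assume \emph{c} and $n\ge3$, and suppose that each additional unit of any flow raises $\vartheta^i$ by at least $\beta>0$. Let $(\bar p,w+z)$ be an interior Walrasian equilibrium, with $\bar p\in P_\pi$ and $\nabla u^i(w^i+z^i)=\lambda^i\bar p$. Suppose that, for some $t>0$, the flows
\[
q_{ij}=t\mathbf 1+\frac{z^i+(n-1)z^j}{n(n-2)}
\]
are non-negative and admissible. They realize $z$, and $S^i=(n-1)t\mathbf 1$, so $\Pi S^i=0$. At the common price $\bar p$, the computation leading to \eqref{eq:gain} bounds the gain from a deviation by $\big((\lambda^i)^2t/(2\kappa)-\beta\big)\|\sigma\|_1$. The profile is thus an equilibrium once $2\beta\kappa\ge t\max_i(\lambda^i)^2$.
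\end{remark}

\section{Example: Exchange of a dear good for a cheap good}\label{sec:example}

Let $R\ge2$ be an integer and let $n$ be even. The economy $\mathcal E_{R,n}$ has two goods and $n/2$ consumers of each of two types, with
\[
w^A=w^B=(1,1),\qquad u^A(x)=Rx_1+x_2,\qquad u^B(x)=(R+1)x_1+x_2 .
\]
Any two consumers of different types would both gain from a direct exchange at the rate $R+\frac12$.

\begin{theorem}[\textbf{The threshold is of order $2^R$}]\label{th:sharp}
Let $\kappa>0$.
\begin{enumerate}
\item If $n\le2^{R-19}$ and the $\vartheta^i$ are non-increasing, no transaction equilibrium of $\mathcal E_{R,n}$ has net trade.
\item If $n\ge2^{R+5}$, $\pi\le1/(R+2)$ and the $\vartheta^i$ are non-decreasing, some transaction equilibrium of $\mathcal E_{R,n}$ has net trade.
\end{enumerate}
In particular, both statements apply when $\vartheta^i=0$.
\end{theorem}

\begin{proof}
1. As $n\ge2$, we have $R\ge20$. Assumption \emph{a} holds with $\Lambda=1+1/R\le1.05$, and
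\[
\frac R\Lambda-2\ge R-3,\qquad\frac1\Gamma\ge1-\frac{4.05}R,\qquad\ln\frac1\tau\ge\ln2-\frac{4.05}R>0 .
\]
If there were net trade, \eqref{eq:main} would give
\[
1+\ln n\ \ge\ (R-11.05)\Big(\ln2-\frac{4.05}R\Big)\ \ge\ (R-11.05)\ln2-4.05 .
\]
Since $5.05/\ln2<7.3$, this implies $n>2^{R-19}$.

2. We may take $\vartheta^i=0$. Let $\bar p=(R+\frac12,1)/(R+\frac32)$, whose entries exceed $\pi$. Put
\[
H=R+1,\qquad Q=\frac1{R+1},\qquad v=\frac{R^2+R/4+1/8}{R(R+1)}\,Q .
\]
For $R\ge2$ we have $\frac34Q<v<Q$. Consider the consumers of Table \ref{tab:cell}. The ordinary consumers of type $A$ sell $Q$ units of good 1, in equal shares, to the single consumer of type $B$. The quantity $v$ passes through a pyramid of height $H$, and the rest is delivered directly. The consumer of type $B$ sells good 2 directly to the ordinary consumers of type $A$, in equal shares.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
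\begin{tabular}{|l|c|c|c|c|c|}
\hline
Role & Type & Number & Good sold & Sales of each & $\lambda^i\bar p_1$\\
\hline
Ordinary & $A$ & $2^{H+2}$ & 1 & $Q/2^{H+2}$ & $R+\frac14$\\
\hline
Layer $\ell$, $1\le\ell\le H$ & $A$ & $2^\ell-1$ & 1 & $v/(2^\ell-1)$ & $R$\\
\hline
Ordinary & $B$ & 1 & 2 & $(R+\frac12)Q$ & $R+\frac34$\\
\hline
\end{tabular}
\caption{A trading cell for $\mathcal E_{R,n}$.}\label{tab:cell}
\end{table}

Conditions (i) and (v) of Definition \ref{def:cell} are immediate. Condition (ii) follows from $R<R+\frac14<R+\frac12<R+\frac34<R+1$. Condition (iv) is the identity
\[
\Big(R+\frac14\Big)Q+RHv=\Big(R+\frac34\Big)\Big(R+\frac12\Big)Q .
\]
For a middleman $i$ of layer $H$ and a supplier $j$,
\[
\frac{f^j_1}{f^i_1}=\frac{R+1/4}R\cdot\frac{(2^H-1)Q}{2^{H+2}\,v}<\frac98\cdot\frac13=\chi_5\le\chi_{|I|}.
\]
With \eqref{eq:layers}, this gives (iii). The cell uses fewer than $6\cdot2^H=12\cdot2^R\le n/2$ consumers of type $A$, so it fits in $\mathcal E_{R,n}$.

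Every consumer of the cell sells less than one unit. By Proposition \ref{pr:lift}, for some intensity $\kappa'\ge\kappa$ there is an equilibrium $(p,q)$ with net trade in which this is still true. We claim that $(p,\frac\kappa{\kappa'}q)$, which is feasible, is an equilibrium for $\kappa$. Take a deviation from it, and multiply its quantities by $\kappa'/\kappa$. The surplus remains non-negative. So does the holding, since sales stay below the endowment. We obtain a deviation from $(p,q)$ whose gain is, by linearity, $\kappa'/\kappa$ times the original gain. The original gain is therefore non-positive.
\end{proof}

For $R=100$ and $\vartheta^i=0$, net trade requires more than $2^{81}>10^{24}$ consumers, however strong or weak the conformity.

\begin{remark}[\textbf{Middlemen are indispensable}]
For $R\ge3$, assumption \emph{a} holds in $\mathcal E_{R,n}$ with $\Lambda=1+1/R$, and $R/(\Lambda\Gamma)\ge R-4-\Lambda>R-6$. Under \emph{b}, Theorem \ref{th:lower} shows that every equilibrium with net trade contains a chain of at least $R-5$ successive sales between distinct consumers. On a network with no simple path of that length, there is no net trade for any $n$.
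\end{remark}

\section{Conclusion}

We have measured how far price conformity loosens the one-for-one terms of trade of the effective trade model. Three conclusions follow.

\begin{itemize}
\item \textbf{Gains from trade do not guarantee an equilibrium with trade.} With two goods, comparable marginal utilities and no taste for turnover, the relative value of goods that can be exchanged is at most logarithmic in the population. No intensity of conformity lifts this bound.

\item \textbf{Replication restores trade, possibly at exponential cost.} With smooth concave utilities, no transaction costs and a low floor, large replicas of an inefficient economy have equilibria with net trade. In the linear example without relational terms, a population of order $2^R$ is necessary and sufficient.

\item \textbf{Conformity does not select Walrasian prices.} Under the assumptions of Section \ref{sec:upper}, large replicas approach every rationed plan, whether or not its price clears the markets. Resale supplies the turnover that supports that price.
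\end{itemize}

The lower bound is proved for two goods and for the quadratic conformity term of \cite{Riane}. We have not treated production or money. It also remains to describe the transition between the weak relational preferences of Corollary \ref{cor:weak} and the strong ones of Remark \ref{rem:wash}.

\appendix
\section{Appendix}

We recall the two classical results used above.

\begin{theorem}[\textbf{Flow decomposition} {\cite[Chapter 3]{AMO}}]\label{th:flow}
A non-negative flow on a finite acyclic directed graph is a finite sum of flows of positive weight along simple directed paths. The paths can be chosen so that, at each vertex, the total weight starting there is the positive part of the net outflow, and the total weight ending there is the positive part of the net inflow.
\end{theorem}

\begin{theorem}[\textbf{Implicit functions}]\label{th:ift}
Let $\Phi(q,\delta)$ be a $C^1$ map between finite-dimensional spaces, defined near $(q^0,0)$, with $\Phi(q^0,0)=0$. If its derivative in $q$ at that point is onto, there is a $C^1$ map $\delta\mapsto q(\delta)$, defined near $0$, with $q(0)=q^0$ and $\Phi(q(\delta),\delta)=0$.
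\end{theorem}

This is the usual implicit function theorem, applied on a complement of the kernel of the derivative.

\end{document}
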